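\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bx}{\mathbb{B}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\Opt}{\mathrm{Opt}}

\begin{document}

\title[Exponential separations for DDP with cut selection]{Dual Dynamic Programming with and without cut selection: exponential lower bounds and separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the effect of cut selection on the number of iterations of Dual Dynamic Programming (DDP). We construct linear programs with $T$ stages, two state variables, and size polynomial in $T$, that DDP solves to accuracy $2^{-T}$ in fewer than $4T$ iterations when it keeps all cuts. With the Territory algorithm, Level 1, or limited memory Level 1, its lower bound is still at most half the optimal value at iteration $2^{T-2}$. On a second family, with three state variables, the roles are reversed. A third family, with two state variables, requires exponentially many iterations in both cases. These results hold for every choice of primal and dual solutions of the subproblems, with or without a backward pass. For a scalar state we prove an iteration bound that is polynomial in $T$ and in the logarithm of the inverse accuracy.
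\end{abstract}

\maketitle

\section{Introduction}

Dual Dynamic Programming (DDP), a form of nested decomposition \cite{homanne}, \cite{birge}, solves a convex multistage problem one stage at a time. Each cost-to-go function is replaced by a maximum of affine minorants, called cuts. An iteration produces a trajectory of trial points and one new cut per stage. Because cuts accumulate, implementations of DDP and of its stochastic version SDDP \cite{pereira} often use only some of them. The Territory algorithm \cite{pfeiffer} and Level 1 \cite{matos} use those that are highest at some trial point. Guigues \cite{guigues} introduced a limited memory version of Level 1 and proved that DDP converges with each of the three strategies, finitely for linear programs. Finite convergence was extended to stochastic linear programs in \cite{bandarra}. For cut deletion in Kelley's method, see \cite{topkis} and \cite{zhou}.

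The theorems of \cite{guigues} and \cite{bandarra} do not bound the number of iterations. Yet cut selection saves time only if this number does not grow too much. In the experiments of \cite{guigues} it changes little, and in both directions: from 72 to 78 on an inventory problem, and from 6 to 5 on a portfolio problem.

Complexity results for DDP do not settle the matter. The bounds of \cite{lan} and \cite{zhangsun} are powers of the inverse accuracy. The dependence on the horizon is studied further in \cite{leclere}, and dimension-free guarantees are given in \cite{barros}. Lower bounds with exponents that grow with the dimension appear in \cite[Section 3.3.2]{nesterov} and \cite{zhangsun}. To our knowledge, no earlier lower bound in fixed dimension is exponential in the input size for every choice of solutions of the subproblems. We also know of none that separates DDP from DDP with these strategies on the same problem.

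Our main result, Theorem \ref{thmlp}, shows that cut selection can change the number of iterations exponentially, in either direction. It provides three families of linear programs, of size polynomial in the number $T$ of stages, with the following iteration counts.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Problem & State dimension & All cuts kept & Territory, Level 1, limited memory Level 1\\
\hline
(A) & 2 & more than $2^{T-2}$ & more than $2^{T-2}$\\
(B) & 2 & fewer than $4T$ & more than $2^{T-2}$\\
(C) & 3 & more than $2^{T-2}$ & fewer than $4T$\\
\hline
\end{tabular}
\end{center}
The small counts suffice for a gap of $2^{-T}$. The large ones are needed for the lower bound to exceed half the optimal value. No entry depends on how ties are broken. Problem (A) thus plays for DDP the role that the Klee--Minty cube \cite{kleeminty} plays for the simplex method. As in many lower bounds for pivoting rules, for instance \cite{fhz}, the algorithm is made to simulate a binary counter.

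We also show that two state variables are needed. For a scalar state, the algorithm of \cite{guigues} reaches accuracy $\varepsilon$ in a number of iterations polynomial in $T$ and $\log(1/\varepsilon)$, with any of these strategies.

Section \ref{seclem} contains two lemmas on polyhedral functions. Sections \ref{secpb} and \ref{secalg} present the problem and the algorithms. Scalar states are treated in Section \ref{secscalar}, and the main theorem is proved in Section \ref{seclp}. Section \ref{secex} follows the algorithms on the smallest instance.

Our notation is the following:
\par - $s_+=\max(s,0)$.
\par - The cube of radius $r$ at $\hat x$ is the set $\{x:\|x-\hat x\|_\infty\le r\}$.
\par - Two functions are within $\delta$ on a set if their difference is at most $\delta$ in absolute value there.

\section{Two lemmas on polyhedral functions}\label{seclem}

The first lemma identifies the cuts of a function that is nearly affine around the trial point.

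\begin{lemma}\label{lemaff}
Let $A$ and $C$ be affine functions on $\R^n$. Assume that $C\le A+\eta$ on the cube of radius $r>0$ at $\hat x$, and that $C(\hat x)\ge A(\hat x)-\eta$. Then
$|C(x)-A(x)|\le\eta\,(1+2\|x-\hat x\|_\infty/r)$ for all $x$.
\end{lemma}
\begin{proof}
Let $E=C-A$. Its maximum on the cube is $E(\hat x)+r\|\nabla E\|_1\le\eta$. Hence $|E(\hat x)|\le\eta$ and $\|\nabla E\|_1\le2\eta/r$.
\end{proof}

The second lemma describes a polygonal parabola with few inequalities. The folding argument is that of Ben-Tal and Nemirovski \cite{btn}; see also \cite{yarotsky}.

\begin{lemma}\label{lempar}
Let $D=2^m$, let $p_j(y)=16(2jy-j^2)=16y^2-16(y-j)^2$, and let $P=\max_{j=1,\dots,D}p_j$. Then $P$ is increasing, $P(y)\le16y^2$, and $P=p_j$ on $[j-\frac12,j+\frac12]$ for $j=1,\dots,D$. The epigraph of $P$ is described by $m$ additional variables and $2m+1$ linear inequalities with coefficients of $O(m)$ bits.
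\end{lemma}
\begin{proof}
Only the last claim needs proof. Let $J_i$ be the set of $2^i$ points with spacing $1$ centered at $0$, and let $\Pi_i(s)=\max_{j\in J_i}(2js-j^2)$. Then $\Pi_0=0$, and for every $q$,
$$
\max_{j\in q+J_i}(2js-j^2)=2qs-q^2+\Pi_i(s-q).
$$
Taking $q=(D+1)/2$ expresses $P$ in terms of $\Pi_m$. For $i\ge1$, the positive elements of $J_i$ form the set $q_i+J_{i-1}$, where $q_i=2^{i-2}$. The maximum over these elements is nondecreasing in $s$, and it equals $\Pi_i(s)$ for $s\ge0$. Since $\Pi_i$ is even,
$$
\Pi_i(s)=\min\{2q_is'-q_i^2+\Pi_{i-1}(s'-q_i)\;:\;s'\ge s,\ s'\ge-s\}.
$$
We apply this identity for $i=m,\dots,1$.
\end{proof}

\section{Problem formulation}\label{secpb}

Given $x_0\in\R^n$ and $T\ge2$, we consider the problem
\begin{equation}\label{pb}
\Opt=\min\Big\{\sum_{t=1}^Tf_t(x_t,x_{t-1})\;:\;x_t\in\X_t,\ t=1,\dots,T\Big\}.
\end{equation}
The state $x_t\in\R^n$ consists of the variables passed to the next stage. The other variables and constraints of stage $t$ are absorbed in $f_t$ by partial minimization. The problem is \emph{linear} if $\X_t$ and the epigraph of $f_t$ are given as projections of polyhedra.

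With $\X_0=\{x_0\}$, we assume:
\begin{itemize}
\item[(H1)] For $t=1,\dots,T$:
\begin{itemize}
\item[(a)] $\X_t$ is a nonempty compact convex set;
\item[(b)] $f_t$ is convex and lower semicontinuous, with values in $[0,+\infty]$;
\item[(c)] for each $x$ in a neighborhood of $\X_{t-1}$ there is $x'\in\X_t$ with $f_t(x',x)<+\infty$.
\end{itemize}
\end{itemize}

For a function $Q$ on $\X_t$ and $x\in\R^n$, let
\begin{equation}\label{bell}
(\B_tQ)(x)=\min_{x'\in\X_t}\ f_t(x',x)+Q(x').
\end{equation}
The cost-to-go functions are $\Q_{T+1}\equiv0$ and $\Q_t=\B_t\Q_{t+1}$, and $\Opt=\Q_1(x_0)$.

\medskip
\noindent\textbf{Comments.} By (H1), $\Q_t$ is convex, nonnegative, and finite near $\X_{t-1}$. Nonnegativity is a normalization: it makes $0$ the known lower bound from which the algorithm starts.

\section{Algorithm}\label{secalg}

\subsection{DDP without cut selection}

The algorithm maintains models $\Q_t^k\le\Q_t$, with $\Q_t^0\equiv0$ and $\Q_{T+1}^k\equiv0$. Iteration $k\ge1$ begins with a forward pass from $x_0^k=x_0$. For $t=1,\dots,T$, the trial point $x_t^k$ is a solution of problem \eqref{bell} for $Q=\Q_{t+1}^{k-1}$ and $x=x_{t-1}^k$. This gives the bounds
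$$
\LB^k=(\B_1\Q_2^{k-1})(x_0)\;\le\;\Opt\;\le\;\UB^k=\sum_{t=1}^Tf_t(x_t^k,x_{t-1}^k).
$$
For $t=2,\dots,T$, the cut $\C_t^k$ is an affine minorant of $\B_t\tilde Q$ on $\R^n$ that is exact at $x_{t-1}^k$. There are two usual choices of $\tilde Q$.
\begin{itemize}
\item In the \emph{forward variant}, analyzed in \cite{guigues}, $\tilde Q=\Q_{t+1}^{k-1}$.
\item In the \emph{backward variant}, the models are updated in the order $t=T,\dots,2$, and $\tilde Q=\Q_{t+1}^k$.
\end{itemize}
In both cases $\C_t^k\le\Q_t$ and $\C_t^k(x_{t-1}^k)\ge0$. The new model is
$$
\Q_t^k=\max\Big(0,\ \max_{j\in\mathcal S_t^k}\C_t^j\Big),
$$
where $\mathcal S_t^k=\{1,\dots,k\}$ if there is no cut selection.

A \emph{run} is any sequence of iterations obeying these rules, whatever solutions and subgradients are chosen. We keep the initial bound $0$ in every model. The models of \cite{guigues} start from $-\infty$ instead, which leaves the first trial points arbitrary.

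\subsection{Cut selection methods}

A cut selection strategy chooses $\mathcal S_t^k\subseteq\{1,\dots,k\}$. For each trial point $x_{t-1}^i$ with $i\le k$,
\begin{itemize}
\item Level 1 selects all cuts among $\C_t^1,\dots,\C_t^k$ that are highest at that point;
\item limited memory Level 1 selects the oldest of these;
\item the Territory algorithm selects the highest ones among those with index in $\mathcal S_t^{k-1}\cup\{k\}$.
\end{itemize}
We use only two properties of these strategies.
\begin{itemize}
\item[(H2)] $\Q_t^k(x_{t-1}^i)\ge\C_t^i(x_{t-1}^i)$ for all $t$ and all $i\le k$.
\item[(H3)] For all $t$, $k$, and $j\in\mathcal S_t^k$, there is $i\le k$ such that $\C_t^j(x_{t-1}^i)=\Q_t^k(x_{t-1}^i)$.
\end{itemize}
All three strategies satisfy both properties; for the Territory algorithm, (H2) follows by induction on $k$. Property (H2) is implied by the assumption with the same name in \cite{guigues}. It also holds without cut selection, and for the Level $H$ strategy of \cite{matos}, which selects the $H$ highest cuts at each trial point.

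\section{Complexity analysis for problems with a scalar state}\label{secscalar}

In this section $n=1$. Let $L>0$ bound the absolute slopes of all cuts and the Lipschitz constants of $\Q_t$ on $\X_{t-1}$, for $t=2,\dots,T$. Such an $L$ exists, because a cut is nonnegative at its trial point and lies below $\Q_t$, which is bounded near $\X_{t-1}$. Let $V>0$ bound both $\max_{\X_{t-1}}\Q_t$ and $L$ times the length of $\X_{t-1}$, for all these $t$.

\begin{thm}[Complexity of DDP for a scalar state]\label{thmscalar}
Let $n=1$, let (H1) hold, and let $0<\varepsilon\le V$. Consider the forward variant with a strategy satisfying (H2), or the backward variant without cut selection. In every run, the number of iterations $k$ with $\UB^k-\LB^k>\varepsilon$ is
$$
O\Big(T^3\,\log T\;\log^2\frac{TV}{\varepsilon}\Big).
$$
\end{thm}
\begin{proof}
For $t=2,\dots,T$, let $r_t^k=(\B_t\Q_{t+1}^{k-1})(x_{t-1}^k)-\Q_t^{k-1}(x_{t-1}^k)$. Then $r_t^k\le V$, and for both algorithms
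\begin{equation}\label{keep}
\Q_t^j(x_{t-1}^k)\ge\Q_t^{k-1}(x_{t-1}^k)+r_t^k\qquad\text{for all }j\ge k.
\end{equation}
By telescoping,
\begin{equation}\label{tele}
\sum_{s=t}^Tf_s(x_s^k,x_{s-1}^k)=\Q_t^{k-1}(x_{t-1}^k)+\sum_{s=t}^Tr_s^k,\qquad \UB^k-\LB^k=\sum_{s=2}^Tr_s^k.
\end{equation}
Thus each iteration with a gap above $\varepsilon$ has a stage $t$ and a number $\rho\in\{V/2,V/4,\dots\}$ such that
\begin{equation}\label{class}
\frac{\varepsilon}{2T}<\rho<r_t^k=\max_sr_s^k\le2\rho.
\end{equation}
There are $O(T\log(TV/\varepsilon))$ possible pairs $(t,\rho)$. Fix one of them, and let $k_1<\dots<k_N$ be iterations satisfying \eqref{class}. Let $\xi_i=x_{t-1}^{k_i}$, and let $[\alpha,\beta]$ be the convex hull of these points. It remains to bound $N$.

We first show that $\Q_t$ is nearly affine on $[\alpha,\beta]$. Let $W(\xi)$ be the least cost of stages $1,\dots,t-1$ subject to $x_{t-1}=\xi$. This function is convex and $W+\Q_t\ge\Opt$. By \eqref{tele},
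$$
W(\xi_i)+\Q_t(\xi_i)\le\UB^{k_i}\le\Opt+2T\rho,\qquad \rho<\Q_t(\xi_i)-\Q_t^{k_i-1}(\xi_i)\le2T\rho.
$$
Let $\Lambda$ and $\Lambda_W$ be the affine interpolants of $\Q_t$ and $W$ at $\alpha$ and $\beta$, taken constant if $\alpha=\beta$. On $[\alpha,\beta]$ we obtain
$$
\Lambda\ge\Q_t\ge\Opt-W\ge\Opt-\Lambda_W\ge\Lambda-2T\rho.
$$

The functions $\psi^k=\Lambda+\rho-\Q_t^k$ are concave and $2L$-Lipschitz on $\R$, and at least $\rho$ on $[\alpha,\beta]$. They are therefore nonnegative on $[\alpha',\beta']=[\alpha-\frac{\rho}{2L},\beta+\frac{\rho}{2L}]$. Put
$$
\mu_i=\psi^{k_i-1}(\xi_i),\qquad\omega_i=\ln\frac{\xi_i-\alpha'}{\beta'-\xi_i}.
$$
Then $2\rho\le\mu_i\le5T\rho$ and $|\omega_i|\le\ln(1+2V/\rho)\le\ln(5TV/\varepsilon)$.

Let $i<j$ and $\psi=\psi^{k_j-1}$. By \eqref{keep}, $\psi(\xi_i)\le\mu_i-\rho$. If $\xi_j\le\xi_i$, concavity gives
$$
\psi(\xi_i)\ge\mu_j\frac{\beta'-\xi_i}{\beta'-\xi_j}\ge\mu_je^{-|\omega_i-\omega_j|}.
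$$
If $\xi_j>\xi_i$, the same lower bound $\mu_je^{-|\omega_i-\omega_j|}$ follows by using $\alpha'$. Hence
$$
\ln\mu_i-\ln\mu_j+|\omega_i-\omega_j|\ge-\ln(1-\rho/\mu_i)\ge\frac1{5T}.
$$
The points $(\ln\mu_i,\omega_i)$ thus lie in distinct half-open squares of a grid of mesh $1/(10T)$. It follows that
$$
N\le\big(10T\ln(5T)+1\big)\big(20T\ln(5TV/\varepsilon)+1\big).
$$
Summing over the pairs $(t,\rho)$ completes the proof.
\end{proof}

\section{Complexity analysis for linear problems}\label{seclp}

We call a run \emph{fast} if $\UB^k-\LB^k\le2^{-T}$ for $k=4T-4$. We call it \emph{slow} if
$$
\LB^k\le\tfrac12\,\Opt\quad\text{and}\quad\UB^k\ge\tfrac65\,\Opt\qquad\text{for all }k\le2^{T-2}.
$$

\begin{thm}[Complexity of DDP with and without cut selection for linear programs]\label{thmlp}
For every $T\ge4$ there are linear problems (A), (B), and (C) of form \eqref{pb}, with state dimensions $2$, $2$, and $3$, that satisfy (H1) and $\Opt\ge1$. Each stage has $O(T)$ variables and constraints, with rational coefficients of $O(T^2)$ bits. For both the forward and the backward variant, the following statements hold.
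\begin{itemize}
\item[(i)] On (A), every run with a strategy satisfying (H2) is slow. In particular, every run without cut selection is slow.
\item[(ii)] On (B), every run without cut selection is fast, and every run with a strategy satisfying (H2) and (H3) is slow.
\item[(iii)] On (C), every run without cut selection is slow, and every run with a strategy satisfying (H2) and (H3) is fast.
\end{itemize}
\end{thm}

The rest of this section proves the theorem. Property (H2) is assumed throughout.

\subsection{The three problems}

We use the constants
$$
D=2^{T-2},\quad\Omega=2^{10}D^3,\quad Z=\Omega^3,\quad w_t=2^{t-1},\quad\nu_t=\Omega^{-15t},
$$
and the function $P$ of Lemma \ref{lempar}. For $x=(y,z,u)\in\R^3$ and $s\in\R$, let
\begin{align*}
a(x)&=P(y)+2-z, & g(x)&=\Omega\max\{0,\ a(x),\ 3a(x)-3\},\\
\ell(x)&=\Omega^{-4}(\Omega^2y-u), & h_t(s)&=4^t\max\{0,\ s,\ 3(s-w_{t-1})\},\\
\gamma(x)&=\Omega^4(y+2D)+z+2u.
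\end{align*}
Let $\Bx=[-2D,D]\times[0,Z]^2$. The set $\X$ consists of the points of $\Bx$ that satisfy $z\ge P(y)$ and one more constraint, which depends on the problem:
$$
\text{(A)}\ \ u=Z,\qquad\quad\text{(B)}\ \ u=z,\qquad\quad\text{(C)}\ \ z+u\ge\Omega(D-y).
$$
We take $x_0=(D,Z,Z)$, $\X_t=\X$ for $1\le t<T$, and $\X_T=\X\cap\{y\le0\}$. For $x'=(y',z',u')\in\X_t$ and $x\in\R^3$, the cost is
\begin{equation}\label{cost}
f_t(x',x)=\max\{g(x),\ \ell(x),\ h_t(y-y')\}+\nu_t\gamma(x').
\end{equation}
We set $f_t=+\infty$ for $x'\notin\X_t$. Then (H1) holds, and Lemma \ref{lempar} gives the size stated in the theorem.

In (A) and (B), substituting for $u$ leaves the state $(y,z)\in\R^2$. By the chain rule for finite convex functions, every cut in these two variables is the restriction of a cut in three variables. We may therefore analyze all three problems in $\R^3$.

\medskip
\noindent\textbf{Idea of the construction.} Think of $y$ as a backlog that must be cleared by stage $T$. Clearing becomes more expensive at each stage, so it is best done at stage 1. DDP only knows, at each stage, a threshold above which the backlog is costly. Because $h_t$ has two positive slopes, one move of a threshold causes two moves of the preceding threshold, each half as long.

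The \emph{barrier} $g$ keeps the stages from making these moves in parallel. The small cost $\nu_t\gamma$ pushes $z$ down to $P(y)$, where $g$ is large. The resulting cuts describe $g$ near one integer value of $y$ only. Moreover, when $g$ attains the maximum in \eqref{cost}, clearing is free, and the rest of the trajectory goes to a region where nothing is learned. The thresholds then behave like a binary counter.

The term $\ell$ is a switch. A cut close to $\ell$ is found early, and it raises $u$. This disables the barrier in (B) and enables it in (C). The values of this cut are so small that it ceases to be highest at any trial point when the threshold moves.

\medskip
The analysis uses the tolerances $\eta_t=\Omega^5\nu_t$ and $\delta_t=\Omega^{14}\nu_t$. They satisfy
$$
\eta_t\le\Omega^{-10},\qquad\delta_t=\Omega^9\eta_t,\qquad\delta_{t+1}=\nu_t/\Omega.
$$
The following facts are immediate from the definitions.
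\begin{itemize}
\item On $\Bx$ we have $0\le\gamma\le\Omega^5/2$ and $\ell\le1/\Omega$. On $\X$ we have $a\le2$.
\item For $y\in[-2D,D]$, the point $(y,Z,Z)$ belongs to $\X$. At these points, and on $\Bx\cap\{y\le0\}$, we have $g=0$ and $\ell\le0$.
\item $h_t(s)\le144D^3<\Omega/2$ for $s\le3D$.
\item The functions $g$, $\ell$, and $h_t$ are $\Omega^2$-Lipschitz for the norm $\|\cdot\|_\infty$.
\end{itemize}
From now on, every cube has radius $\Omega^{-5}$. For $\hat x\in\Bx$ and $\eta=\eta_t$, Lemma \ref{lemaff} then concludes that $C$ and $A$ are within $\delta_t$ on $\Bx$.

\subsection{The subproblems}

\begin{lemma}\label{lemidle}
We have $\Q_t\le\eta_t$ on $\Bx\cap\{y\le0\}$. If an affine minorant $C$ of $\Q_t$ is nonnegative at a point $\hat x\in\Bx$ with $\hat y\le-D$, then $C\le2\eta_t$ on $\Bx$.
\end{lemma}
\begin{proof}
From a state in $\Bx$ with $y\le0$, the decisions $x_s=(0,Z,Z)$, $s\ge t$, cost at most $\sum_{s\ge t}\nu_s\Omega^5/2\le\eta_t$. For $x\in\Bx$, the midpoint $\bar x$ of $x$ and $\hat x$ has $\bar y\le0$. Hence $C(x)=2C(\bar x)-C(\hat x)\le2\eta_t$.
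\end{proof}

We say that a model $Q$ of $\Q_{t+1}$ \emph{has threshold} $c$ if $c\ge0$, $(c,Z,Z)\in\X_t$, and
\begin{equation}\label{thr}
Q(c,Z,Z)\le\delta_{t+1},\qquad Q(x)\ge4^{t+1}(y-c)-\delta_{t+1}\quad\text{for all }x\in\X_t.
\end{equation}
The zero function has threshold $D$ if $t<T$, and threshold $0$ if $t=T$. Let
$$
G_{t,c}(x)=\max\{g(x),\ \ell(x),\ h_t(y-c)\}.
$$
This function is nonincreasing in $c$.

\begin{lemma}\label{lemsub}
Let $Q$ be a model of $\Q_{t+1}$ with threshold $c$. Then:
\begin{itemize}
\item[(i)] $\B_tQ$ and $G_{t,c}$ are within $\eta_t$ on $\R^3$.
\end{itemize}
If moreover $x\in\Bx$ and $x'$ solves \eqref{bell}, then:
\begin{itemize}
\item[(ii)] $A(x')\le\Omega^{-9}$ for every affine function $A$ with $Q\ge A-\delta_{t+1}$ on $\X_t$. In particular, $y'\le c+\Omega^{-9}$.
\item[(iii)] If $g(x)\le1/\Omega$, then $y'\ge\min(y,c)-1/\Omega$.
\item[(iv)] If $g(x)\ge\Omega/2$, then $y'\le-2D+4/\Omega$. If $y\le0$, then $y'\le y+4/\Omega$.
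\end{itemize}
\end{lemma}
\begin{proof}
Let $x\in\R^3$ and let $x'$ solve \eqref{bell}. The decision $(c,Z,Z)$ shows that $(\B_tQ)(x)\le G_{t,c}(x)+\eta_t$. The slopes of $h_t$ lie in $[0,3\cdot4^t]$. Together with \eqref{thr} and $Q\ge0$, this gives
$$
(\B_tQ)(x)\ge G_{t,c}(x)-3\cdot4^t(y'-c)_++Q(x')\ge G_{t,c}(x)+\tfrac14Q(x')-\tfrac34\delta_{t+1}.
$$
This proves (i). It also gives $Q(x')\le4\eta_t+3\delta_{t+1}$, which implies (ii).

(iii) Let $y_0=\min(y,c)$ and suppose that $y'<y_0$. Since $h_t$ has slope at least $4$ on $[0,\infty)$,
$$
h_t(y-c)+4(y_0-y')\le h_t(y-y')\le(\B_tQ)(x)\le h_t(y-c)+2/\Omega.
$$

(iv) If $g(x)\ge\Omega/2$, the maximum in \eqref{cost} does not depend on the decision; put $\bar y=-2D$. If $y\le0$, put $\bar y=y$, for which that maximum is zero. In both cases, compare $x'$ with the decision $(\bar y,Z,Z)$, at which $Q\le\eta_{t+1}\le\nu_t$ by Lemma \ref{lemidle}. We obtain $\gamma(x')\le\gamma(\bar y,Z,Z)+1$, and so $\Omega^4(y'-\bar y)\le3\Omega^3+1$.
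\end{proof}

\subsection{Counters and types of cuts}

We attach to a run integer counters $c_1,\dots,c_T$. Initially $c_t=D$ for $t<T$, and $c_T=0$ at all times. We will show that $c_t$ is a threshold of the current model of $\Q_{t+1}$.

Consider the states $x_1,\dots,x_{T-1}$ of a forward pass.
\begin{itemize}
\item The state $x_1$ is a \emph{visit}. For $t\ge2$, the state $x_t$ is a visit if $x_{t-1}$ is a clear visit, and it is \emph{idle} otherwise.
\item A visit $x_t$ is \emph{clear} if $g(x_t)\le\Omega^{-9}$. It is \emph{blocked} if $a(x_t)$ is within $1/10$ of $1$ or of $2$.
\item A visit $x_t$ is \emph{at $c$} if $c_t=c$ during that forward pass.
\end{itemize}
An iteration is \emph{regular} if each of its visits is clear or blocked.

In a regular iteration, consider the cut for $\Q_{t+1}$ computed at $x_t$. It is obtained from a model $\tilde Q$ of $\Q_{t+2}$. Let $c'$ be the corresponding value of $c_{t+1}$: its value before the iteration in the forward variant, and after the iteration in the backward variant. We distinguish four types of cuts.
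\begin{itemize}
\item If $x_t$ is idle, the cut is an \emph{idle cut}.
\item If $x_t$ is blocked, the cut is a \emph{barrier cut}. With $\bar a(x)=p_{c_t}(y)+2-z$, its \emph{piece} is the affine function $\Omega\bar a$ if $a(x_t)$ is close to $1$, and $\Omega(3\bar a-3)$ if $a(x_t)$ is close to $2$.
\item If $x_t$ is clear and $c_t=c'$, the cut is a \emph{neutral cut}.
\item If $x_t$ is clear and $c_t>c'$, the cut is a \emph{progress cut}. Its piece and the new value of the counter are given by
\begin{equation}\label{update}
\begin{array}{lll}
4^{t+1}(y-c'),& c_t\leftarrow c', &\text{if }c_t-c'=w_t,\\[2pt]
3\cdot4^{t+1}(y-c'-w_t),\quad & c_t\leftarrow c'+w_t,\quad &\text{if }c_t-c'\ge2w_t.
\end{array}
\end{equation}
\end{itemize}
Only progress cuts change the counters. By induction, the counters never increase, $c_t\ge c_{t+1}$, and $c_t$ is a multiple of $w_t$. The list above is therefore exhaustive. Note that $c_{T-1}\in\{0,D\}$, because $w_{T-1}=D$.

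\begin{lemma}\label{lemreg}
Assume that iterations $1,\dots,k$ are regular, where $k\ge0$. Let $1\le t<T$, and write $\eta=\eta_{t+1}$ and $\delta=\delta_{t+1}$.
\begin{itemize}
\item[(i)] In iterations $1,\dots,k+1$, every visit $x_t$ at $c$ satisfies $c-T/\Omega\le y_t\le c+\Omega^{-9}$. In particular $|y_t-c|\le1/100$, and visits at $0$ are clear.
\item[(ii)] In iterations $1,\dots,k$, idle states have $y\le-D$, and the cuts for $\Q_{t+1}$ have the following properties. Idle cuts are at most $2\eta$ on $\Bx$. Barrier and progress cuts are within $\delta$ of their pieces on $\Bx$. A neutral cut $C$ from a visit $\hat x$ at $j$ satisfies $C\le G_{t+1,j}+\eta$ and $C(\hat x)\ge\ell(\hat x)_+$.
\item[(iii)] The model $\Q_{t+1}^k$ has threshold $c_t$. Moreover, $\Q_{t+1}^k\ge A-\delta$ on $\Bx$ for the piece $A$ of every barrier cut computed so far for $\Q_{t+1}$.
\end{itemize}
\end{lemma}
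\begin{proof}
We use induction on the operations of the algorithm, in the order in which they are performed. Statement (iii) holds initially. When it holds at the start of a forward pass, (i) follows from Lemma \ref{lemsub}(ii) and (iii) by induction on $t$, since $c_{t-1}\ge c_t$. In a regular iteration, idle states come after a blocked visit. By Lemma \ref{lemsub}(iv) they satisfy $y\le-2D+4T/\Omega\le-D$.

Now let $C$ be a new cut for $\Q_{t+1}$, computed at $\hat x$ from a model with threshold $c'$. By Lemma \ref{lemsub}(i),
\begin{equation}\label{sandwich}
C\le G_{t+1,c'}+\eta\quad\text{on }\R^3,\qquad C(\hat x)\ge G_{t+1,c'}(\hat x)-\eta.
\end{equation}
Also $C(\hat x)\ge\ell(\hat x)_+$ by \eqref{cost}. This settles neutral cuts, and Lemma \ref{lemidle} settles idle cuts.

If $\hat x$ is blocked, then on the cube at $\hat x$ we have $P=p_{c_t}$ and $g>\Omega/2$, and $a$ avoids the breakpoints $0$ and $3/2$. So $G_{t+1,c}$ equals the piece of $C$ on this cube, for every $c\in[0,D]$. If $C$ is a progress cut, then on the cube $y-c'$ avoids the breakpoints $0$ and $3w_t/2$ of $h_{t+1}$, and $h_{t+1}(y-c')>2>\max(g,\ell)$. So $G_{t+1,c'}$ equals the piece of $C$ there. In both cases, Lemma \ref{lemaff} gives (ii).

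It remains to prove (iii) after the selection. Let $A$ be the piece of a barrier cut computed at $\hat x$. By (H2) and \eqref{sandwich}, some selected cut $C$ has $C(\hat x)\ge A(\hat x)-\eta$. Every cut is at most $G_{t+1,0}+\eta$, which equals $A+\eta$ on the cube at $\hat x$. Hence $C\ge A-\delta$ on $\Bx$, by Lemma \ref{lemaff}.

At the point $(c_t,Z,Z)$, the pieces of all barrier and progress cuts are nonpositive, and $G_{t+1,j}=0$ for $j\ge c_t$. So (ii) gives the first inequality in \eqref{thr}.

The second inequality is trivial if $c_t=D$. Otherwise, consider the latest progress cut for $\Q_{t+1}$. Let $A$ be its piece, $\hat x$ its trial point, and $c^*\le c_t$ its value of $c'$. By (H2), some selected cut $C$ has $C(\hat x)\ge A(\hat x)-\eta>1$. This cut is not idle. It is not a barrier cut either, since barrier pieces are minorants of $g$ and $\hat x$ is clear. Hence $C$ was computed no later than that progress cut, or it is a neutral cut from a visit at $c_t$. In both cases its value of $c'$ is at least $c^*$. By \eqref{sandwich}, $C\le G_{t+1,c^*}+\eta=A+\eta$ on the cube at $\hat x$, so $C\ge A-\delta$ on $\Bx$. Since $A\ge4^{t+1}(y-c_t)$ for $y\ge c_t$ and the model is nonnegative, \eqref{thr} follows.
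\end{proof}

\subsection{When visits are blocked}

In this subsection we fix $t<T$ and an iteration $k$, and we assume that all earlier iterations are regular. We write $Q=\Q_{t+1}^{k-1}$, $\eta=\eta_{t+1}$, and $\delta=\delta_{t+1}$. Unless stated otherwise, visits are those of stage $t$ and cuts are those for $\Q_{t+1}$. For an integer $c\ge1$, let
$$
R_c=\{x\in\X:|y-c|\le1/100\}.
$$

\begin{lemma}\label{lemneutral}
Let $C$ be a neutral cut from a visit at $j$, and let $1\le c<j$. Then $C\le\ell_++2\eta$ on $R_c$. If $C\ge1$ at some point of $\X$, then $C<0$ on $R_c$.
\end{lemma}
\begin{proof}
Let $\hat x\in R_j$ be the trial point of $C$. Take $x\in R_c$ and let $\bar x=(x+\hat x)/2$. By Lemma \ref{lempar},
$$
\bar z\ge8(y^2+\hat y^2)-16\cdot10^{-4}=16\bar y^2+4(\hat y-y)^2-16\cdot10^{-4}\ge P(\bar y)+3.
$$
Thus $a(\bar x)\le-1$. Moreover $0<\bar y\le j-0.49$. Take any $\tilde x\in\X$ and $0\le\lambda\le1/(3D)$. Since $a$ is convex, the point $x_\lambda=(1-\lambda)\bar x+\lambda\tilde x$ satisfies $a(x_\lambda)\le0$ and $y_\lambda\le j$. By Lemma \ref{lemreg}(ii),
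\begin{equation}\label{chord}
\tfrac{1-\lambda}{2}\big(C(x)+\ell(\hat x)_+\big)+\lambda C(\tilde x)\le C(x_\lambda)\le\ell(x_\lambda)_++\eta.
\end{equation}
For $\lambda=0$, convexity of $\ell_+$ gives the first claim. For $\lambda=1/(3D)$, the right-hand side of \eqref{chord} is at most $2/\Omega<\lambda$. So $C(\tilde x)\ge1$ implies $C(x)<0$.
\end{proof}

\begin{lemma}\label{lemexch}
Let $x=x_t^k$ be a visit at $c\ge1$, and assume that no earlier visit at $c$ was clear.
\begin{itemize}
\item[(i)] Let $x^\circ\in\X$ satisfy $y^\circ=y$ and $\gamma(x^\circ)\le\gamma(x)-1/10$. Then some selected cut $C$ satisfies $C(x^\circ)>Q(x)+2\delta$. Every such cut is either neutral or a barrier cut from a visit at $c$.
\item[(ii)] If $c=D$, or the problem is (A), or (H3) holds, then every selected neutral cut is at most $2\eta$ on $R_c$. The cut in (i) is then a barrier cut from a visit at $c$.
\end{itemize}
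\end{lemma}
\begin{proof}
(i) The maximum in \eqref{cost} depends on the decision only through its first coordinate. Optimality of $x$ thus gives $Q(x^\circ)\ge Q(x)+\nu_t/10>Q(x)+2\delta$, so $C$ exists. By Lemma \ref{lemreg}(ii), it is not idle. It is not a progress cut, since the piece of such a cut has the same value at $x$ and $x^\circ$. It is not a barrier cut from a visit at $j>c$, since
$$
p_j(y)+2-z^\circ\le p_j(y)-p_c(y)+2<0.
$$

(ii) All neutral cuts come from visits at values $j>c$, so there are none if $c=D$. In problem (A) we have $\ell\le0$ on $\X$, and Lemma \ref{lemneutral} applies.

Under (H3), a selected neutral cut $C$ equals $Q$ at some earlier trial point $\tilde x$. If $\tilde x$ is idle, then $C\le2\eta$ on $\Bx$ by Lemma \ref{lemidle}. If $\tilde x$ is blocked, then $Q(\tilde x)\ge1$ by Lemma \ref{lemreg}(iii). If $\tilde x$ is clear, then it is a visit at a value above $c$, and $Q(\tilde x)\ge1$ by \eqref{thr}. In the last two cases $C<0$ on $R_c$, by Lemma \ref{lemneutral}.
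\end{proof}

\begin{lemma}\label{lemvisit}
Let $x=x_t^k$ be a visit at $c\ge1$, preceded by exactly $i$ visits at $c$.
\begin{itemize}
\item[(i)] In each of the following cases, $x$ is blocked if $i\le1$ and clear if $i\ge2$:
\begin{itemize}
\item[(a)] $c=D$;
\item[(b)] the problem is (A);
\item[(c)] the problem is (B) and (H3) holds;
\item[(d)] the problem is (C) and there is no cut selection.
\end{itemize}
\item[(ii)] Let $c<D$ and $i=0$. Then $x$ is clear if the problem is (B) and there is no cut selection, or if the problem is (C) and (H3) holds.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: cases (a), (b), and (c).} We show by induction on $i$ that $|a(x)-(2-i)|\le1/10$ for $i\le2$, and that $x$ is clear for $i\ge2$.

We always have $a(x)\le2$. If $i\ge1$, the first visit at $c$ gave a barrier cut whose piece equals $\Omega(3a-3)$ on $R_c$. Lemmas \ref{lemreg}(iii) and \ref{lemsub}(ii) then give $a(x)\le1+\Omega^{-10}$. If $i\ge2$, the second visit gave the piece $\Omega a$. Hence $\Omega a(x)\le\Omega^{-9}$, and $x$ is clear.

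For the lower bound, suppose that $i\le2$ and $a(x)<2-i-1/10$. Obtain $x^\circ$ from $x$ by decreasing $z$ by $1/10$; in problem (B), decrease $u$ as well. Then $a(x^\circ)<2-i$, so $z^\circ>P(y)>0$. This shows that $x^\circ\in\X$ in problems (A) and (B). In problem (C) we have $c=D$, and $x^\circ\in\X$ because, by Lemma \ref{lemreg}(i),
\begin{equation}\label{slack}
\Omega(D-y)\le T\le P(y).
\end{equation}
The pieces of the $i$ barrier cuts from visits at $c$ are negative at $x^\circ$, so these cuts are at most $\delta$ there. This contradicts Lemma \ref{lemexch}.

\emph{Step 2: a cut close to $\ell$.} Consider problem (B) or (C), and assume that $c<D$. Then $t\le T-2$, and the first clear visit $\hat x$ at $D$ occurred in an earlier iteration. In that iteration stage $t+1$ had its first visit, which was blocked by Step 1. So $c'=D$, and the cut computed at $\hat x$ is neutral.

We claim that $\hat u\le\Omega$. In problem (B), Step 1 gives $\hat u=\hat z\le P(\hat y)+2.1\le\Omega$. In problem (C), suppose that $\hat u\ge1/10$. By \eqref{slack}, we can decrease $\hat u$ by $1/10$ without leaving $\X$. Barrier pieces do not depend on $u$, so this changes each barrier cut by at most $2\delta$. This contradicts Lemma \ref{lemexch} at that iteration, and the claim follows.

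Since $D\ge4$, we obtain $\ell(\hat x)\ge3\Omega^{-2}$. On the cube at $\hat x$ we therefore have $\ell\ge2\Omega^{-2}$, whereas $g\le2\Omega^{-3}$ and $h_{t+1}(y-D)\le\Omega^{-3}$. So $G_{t+1,D}=\ell$ on this cube. By \eqref{sandwich} and Lemma \ref{lemaff}, the cut computed at $\hat x$ is within $\delta$ of $\ell$ on $\Bx$.

Without cut selection, this cut is still in the model. Using Lemma \ref{lemsub}(ii), we then have
\begin{equation}\label{switch}
Q\ge\ell_+-\delta\quad\text{on }\Bx,\qquad u\ge\Omega^2y-1\ge3D\Omega.
\end{equation}

\emph{Step 3: case (d) with $c<D$.} We repeat Step 1 with two changes. First, $x^\circ\in\X$ now follows from the bound on $u$ in \eqref{switch}. Second, the cut in Lemma \ref{lemexch}(i) cannot be neutral for a different reason. Indeed $\ell(x^\circ)=\ell(x)$, so Lemma \ref{lemneutral} and \eqref{switch} show that every neutral cut satisfies
$$
C(x^\circ)\le\ell(x)_++2\eta\le Q(x)+2\delta.
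$$

\emph{Step 4: proof of (ii).} In problem (B) without cut selection, \eqref{switch} gives $z=u>P(y)+2$, so $x$ is clear.

In problem (C) with (H3), suppose that $x$ is not clear. Then $z<P(y)+2\le\Omega/2$, while $z+u\ge0.99\,\Omega$. Hence $x^\circ=(y,z+1,u-1)$ belongs to $\X$, and $\gamma(x^\circ)=\gamma(x)-1$. There is no barrier cut from a visit at $c$, which contradicts Lemma \ref{lemexch}.
\end{proof}

\subsection{Proof of Theorem \ref{thmlp}}

For any feasible trajectory, stage 1 costs at least $12(D-y_1)-6$. Since $y_T\le0$, the other stages together cost at least $16(y_1)_+$. The total cost is therefore at least
\begin{equation}\label{total}
12D-6+4(y_1)_+.
\end{equation}
The trajectory with $x_t=(0,Z,Z)$ for all $t\ge1$ then shows that $12D-6\le\Opt\le12D-5$.

\medskip
\noindent\emph{Slow runs.} Consider case (b), (c), or (d) of Lemma \ref{lemvisit}(i). By induction, all iterations are regular. At each stage and each positive value of its counter, the first two visits are blocked and the later ones are clear.

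We claim that $c_t-c_{t+1}\le2w_t$ at all times. By \eqref{update}, the claim for $t$ implies that each progress cut decreases $c_t$ by exactly $w_t$. The claim is clear for $t=T-1$. Assume it for $t+1$, and note that initially $c_t=c_{t+1}$.

Consider an iteration in which $c_{t+1}$ decreases from a value $c$, and suppose that the claim for $t$ has held until then. In this iteration $x_{t+1}$ is a clear visit at $c$. So stage $t+1$ had two blocked visits at $c$ in earlier iterations. In each of those iterations $x_t$ was a clear visit, and its cut was computed with $c'=c$. Each of them therefore decreased $c_t-c$ by $w_t$, unless this difference was already zero. Hence $c_t=c$ when $c_{t+1}$ decreases. The difference then becomes $w_{t+1}=2w_t$, which proves the claim.

Thus $c_1$ decreases in steps of $w_1=1$, and each step takes at least three iterations. During iteration $k\le D$ we have $c_1\ge2D/3$. By Lemma \ref{lemsub}(i),
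$$
\LB^k\le h_1(D-c_1)+\eta_1\le4D+1\le\tfrac12(12D-6)\le\tfrac12\,\Opt.
$$
By \eqref{total} and Lemma \ref{lemreg}(i),
$$
\UB^k\ge12D-6+4\big(\tfrac23D-\tfrac1{100}\big)\ge\tfrac65(12D-5)\ge\tfrac65\,\Opt.
$$
The run is slow.

\medskip
\noindent\emph{Fast runs.} Consider either case of Lemma \ref{lemvisit}(ii). No counter changes before $c_{T-1}$ does. By case (a) of Lemma \ref{lemvisit}(i), the state $x_t$ is blocked in iterations $2t-1$ and $2t$, for $t=1,\dots,T-1$. Its later visits at $D$ are clear. In iteration $2T-1$ all of $x_1,\dots,x_{T-1}$ are therefore clear visits, and $c_{T-1}$ becomes $0$.

We show by induction on $k\ge2T-1$ that, in iteration $k$,
\begin{itemize}
\item[(1)] all of $x_1,\dots,x_{T-1}$ are clear visits;
\item[(2)] every counter that starts strictly between $0$ and $D$ decreases.
\end{itemize}
Both statements hold for $k=2T-1$. Let $k$ be larger. Visits at $0$ and at $D$ are clear. If $0<c_t<D$, then $c_t$ changed in iteration $k-1$, either because it left $D$ or by (2). The present visit is thus the first one at this value, and it is clear by Lemma \ref{lemvisit}(ii). This proves (1).

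For (2), let $0<c_t<D$, and let $c''\le c_t$ be the value of $c'$ used when $c_t$ changed in iteration $k-1$. The present $c'$ is the value of $c_{t+1}$ one iteration later. If $c''=0$, then $c'=0$. If $c''>0$, then $c'<c''$ by (2) for the counter $c_{t+1}$. Here we use (2) at iteration $k-1$ in the forward variant, and downward induction on $t$ at iteration $k$ in the backward variant. In all cases $c'<c_t$, so $c_t$ decreases.

By (1) and \eqref{update}, if $c_{t+1}=0$ after iteration $k$, then $c_t=0$ after iteration $k+2$. All counters are therefore zero after iteration $2T-1+2(T-2)=4T-5$. For $k=4T-4$, Lemmas \ref{lemsub}(i) and \ref{lemreg}(i) give
$$
\UB^k-\LB^k\le\sum_{t=2}^Tf_t(x_t^k,x_{t-1}^k)\le\sum_{t=2}^T\big(G_{t,0}(x_{t-1}^k)+\eta_t\big)\le\frac{2T}{\Omega}\le2^{-T}.
$$
The run is fast. \qed

\begin{rem}
In the three problems, the costs, Lipschitz constants, and diameters are at most $2^{O(T)}$. A slow run therefore lasts for a fixed positive power of the ratio between these quantities and the gap. This is consistent with the upper bounds of \cite{lan} and \cite{zhangsun}. It shows that Theorem \ref{thmscalar} does not extend to $n=2$, whatever rule is used to break ties.
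\end{rem}

\section{An example}\label{secex}

Take $T=4$, so that $D=4$, and consider the backward variant. Table \ref{tab} follows a slow run. It is derived from \eqref{update} and Lemma \ref{lemvisit}, not from a numerical experiment.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccccccccccccccccc|}
\hline
Iteration&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17\\
\hline
Blocked visit&1&1&2&2&3&3&--&1&1&2&1&1&2&--&1&1&--\\
\hline
$c_1$&4&4&4&4&4&4&3&3&3&2&2&2&2&1&1&1&0\\
$c_2$&4&4&4&4&4&4&2&2&2&2&2&2&2&0&0&0&0\\
$c_3$&4&4&4&4&4&4&0&0&0&0&0&0&0&0&0&0&0\\
\hline
\end{tabular}
\medskip
\caption{A slow run for $T=4$: the stage of the blocked visit, if any, and the counters after each iteration.}
\label{tab}
\end{table}

A fast run has the same first seven columns. No visit is blocked afterwards, and the counters are $(1,0,0)$ after iteration 8 and $(0,0,0)$ after iteration 9. On problem (B), the difference comes from the cuts close to $\ell$ that are computed in iterations 3 and 5. Level 1 stops selecting them in iteration 7, when progress cuts become higher at their trial points.

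\section{Conclusion}

The cut selection strategies shown to converge in \cite{guigues} can multiply or divide the number of iterations of DDP by a factor exponential in the horizon. The reason is that a cut may determine the decisions without being highest at any trial point. Storing the unselected cuts, as Level 1 does, does not prevent this. We also showed that DDP with all cuts kept is exponential on linear programs with two state variables, and polynomial for a scalar state. Since deterministic problems are special stochastic problems, the lower bounds and separations apply to SDDP as well.

These are worst-case results, in exact arithmetic, for problems with widely differing scales. The following questions remain open.
\begin{itemize}
\item Problem (A) covers the Level $H$ strategy for every $H$. Do the separations also hold for $H\ge2$?
\item Can the speed-up of Theorem \ref{thmlp}(iii) occur with two state variables?
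\item Does Theorem \ref{thmscalar} hold for the backward variant with cut selection?
\end{itemize}

\end{document}
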